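# The Minimax Cost of Every Pattern of Device Arrivals and Departures in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When devices join and leave a federation, the coordinator may never reach all of them at once. We determine how accurately it can still find the model that is optimal for all $N$ devices, including those that have left. The local objectives are smooth and $\mu$-strongly convex, have gradient heterogeneity $\zeta^2$ at the optimum, and are assigned to participation intervals in random order. For every pattern of intervals, the minimax squared error in high dimension is

$$\Theta\Big(\frac{\zeta^2}{\mu^2N^2}\sum_{k=1}^N\Big[\frac1{A_k}+\frac1{B_k}-\frac2N\Big]\Big).$$

Here $A_k$ counts the devices that arrive before device $k$ leaves, and $B_k$ counts those that leave after it arrives. The constants depend only on the condition number, and this dependence is exactly linear when the first and last cohorts and the number of non-overlapping pairs are large. Our protocol involves each device in $O(N^\epsilon)$ operations. The lower bound allows arbitrary local computation and communication exponential in the dimension.

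## 1 Introduction

Cross-device federated learning trains one model on data held by many devices (McMahan et al., 2017). During a long run, some devices quit permanently and others join late. Ruan et al. (2021) analyzed these events as shifts of the global objective. After a departure, their operator has two choices. Keeping the device in the objective leaves a non-vanishing bias in their bound. Excluding it gives up the model's applicability to that device. They left groups of arrivals and departures for future work.

Behind this choice lies a question that does not depend on any algorithm: *given who was present when, how well can one model be fitted to everyone who took part?*

If the time at which a device participates may depend on its data, the error can stay constant however large $N$ is (Corollary 4.3). We answer the question, for every pattern, when participation is independent of the data. The answer has three components.

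- **One formula for all patterns.** In units of $\zeta^2/(\mu N)^2$, a departure costs $1/A_k-1/N$ and an arrival costs $1/B_k-1/N$, and these costs add. The nonzero rates fill the range from $N^{-4}$ to $N^{-2}\log N$. Reversing time leaves the rate unchanged.
- **Hand-over on departures.** Leaving devices pass their weight to devices that stay longer, and the coordinator records a linear correction. An optimal correction must be computed at a model trained on the very devices involved, and this dependence creates a bias. We remove the bias exactly by hiding from that training run which devices give weight and which receive it.
- **A limit on what devices can leave behind.** No summary of subexponential size improves the rate. A leaving device does not yet know where its gradient will be needed. A late device finds too few peers from which to learn how the others respond to its data.

Section 2 discusses earlier work. Section 3 states the two bounds, Section 4 gives their consequences, and Section 5 concludes. All proofs are in Appendix A.

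## 2 Related Works

Many methods correct for irregular availability (Gu et al., 2021; Wang and Ji, 2022; Ying et al., 2025; Xiang et al., 2026). Their exact convergence relies on devices returning. Hendrickx and Rabbat (2020) prove stability of gradient descent when agents are replaced. Tao et al. (2026) add new clients and erase the influence of departed ones, whereas we want to retain that influence. Mavrothalassitis et al. (2024) handle arriving objectives, but may query every old objective again.

If each device is visited once in random order, without-replacement analyses give error $\tilde O(1/N)$ (Shamir, 2016; Mishchenko et al., 2020). Streaming methods match the statistical risk of the empirical minimizer (Frostig et al., 2015; Li et al., 2020). These guarantees make no use of overlap between devices, and our bound is smaller than $1/N$ by a factor of order at least $N/\log N$ on every pattern. We know of no earlier matching bounds that depend on the pattern in this setting.

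Several ingredients are borrowed. Replacing a sum by a subsample plus a linear correction comes from SVRG and DANE (Johnson and Zhang, 2013; Shamir et al., 2014). Our chain of corrections is a grouped form of the recursive estimator in STORM and ROOT-SGD (Cutkosky and Orabona, 2019; Li et al., 2020). We use the incremental proximal method (Bertsekas, 2011) as a subroutine. The lower bound uses the standard information argument for the index problem (see Kremer et al., 1999, for that problem). Chen et al. (2022) also use communication arguments to bound memory in continual learning. The new parts are the symmetrized recursion and the instances that realize each term of the formula.

## 3 Convergence Analysis

### 3.1 Model and Algorithm Description

There are $N\ge2$ devices, numbered in order of departure. Device $k$ holds $F_k:\mathbb R^d\to\mathbb R$. The target is the minimizer $w^*$ of $\frac1N\sum_kF_k$. A *pattern* $\pi$ gives each device one interval of presence. Simultaneous events are ordered with arrivals first.

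Let $A_k$ be the number of devices that arrive before $k$ leaves, and $B_k$ the number that leave after $k$ arrives. Both counts include $k$. Define

$$\psi=\sum_{k=1}^N\Big(\frac1{A_k}-\frac1N\Big)+\sum_{k=1}^N\Big(\frac1{B_k}-\frac1N\Big),\qquad M=\min_k\min\{A_k,B_k\}.\tag{1}$$

Thus $M$ is the smaller of the first and last cohort sizes. The number of pairs that never meet is $P=\sum_k(N-A_k)=\sum_k(N-B_k)$, and $\psi\ge P/N^2$.

A *protocol* knows $\pi$ and the constants in the assumptions below. It may randomize, and it outputs an estimate $\hat w$. Between events it adaptively performs *operations* on the devices present. An operation returns one of the following:

1. the value and gradient of one present objective at a chosen point;
2. the minimizer of a nonzero nonnegative combination of present objectives plus a chosen convex quadratic, possibly linear;
3. one bit, which may be any function of the present objectives.

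Our protocol uses only the first two types. Its minimizations are no worse conditioned than a single $F_k$, so ordinary gradient rounds approximate them at a linear rate.

The protocol splits the devices, in departure order, into groups $G_1,\dots,G_S$ whose sizes first grow and then shrink geometrically. Write $n_s=|G_s|$ and $m_s=n_1+\dots+n_s$, and let $\bar F_s$ be the average objective of $G_s$. There are three steps.

- **Scouting.** Before $G_s$ starts to leave, an auxiliary run called a *scout* computes a point $y_s$. Once most devices have arrived, the scout is a recursive call.
- **Hand-over.** Group $G_s$ passes its accumulated weight $m_s$ to $G_{s+1}$. Starting from $\ell_0=0$, the coordinator records
$$\ell_s=\ell_{s-1}+m_s\big(\nabla\bar F_s(y_s)-\nabla\bar F_{s+1}(y_s)\big).\tag{2}$$
- **Final solve.** At the first $s$ such that everyone arrives before $G_s$ starts to leave, the remaining devices minimize
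$$m_s\bar F_s(w)+\sum_{k>m_s}F_k(w)+\langle\ell_{s-1},w\rangle.\tag{3}$$

Appendix A.1.3 specifies the groups, the scouts, and the ending used when no such $s$ exists.

### 3.2 General Error Bound

**Assumption 3.1.** Every $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3.2.** The random tuple $(F_1,\dots,F_N)$ is exchangeable.

**Assumption 3.3.** $\mathbb E\|\nabla F_k(w^*)\|^2\le\zeta^2$.

Assumption 3.2 covers any fixed non-IID population placed in the intervals in random order. It also covers devices drawn independently from a common population. In terms of the non-IID metric $\Gamma$ of Ruan et al. (2021), one may take $\zeta^2=2L\,\mathbb E\Gamma$. We need no bounded gradients, Hessian continuity, or bound on $\|w^*\|$.

**Theorem 3.1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For every pattern, there is a protocol that involves each device in at most $C_\epsilon N^\epsilon$ operations and, under Assumptions 3.1–3.3 and in any dimension, satisfies*

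$$\mathbb E\|\hat w-w^*\|^2\le\frac{C_\epsilon\zeta^2}{\mu^2N^2}\Big(\kappa\psi+\min\Big\{\kappa^3,\frac{\kappa^{12}\psi}M\Big\}+\frac{\kappa^3}{N^2}\Big).\tag{4}$$

*If $\psi=0$, the error is zero.*

The last two terms are boundary effects, and we have not optimized their powers of $\kappa$. Since $\psi>0$ implies $\psi\ge N^{-2}$, the sum in parentheses is then at most $3\kappa^{12}\psi$.

### 3.3 A Matching Lower Bound

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Let $2\le\kappa\le N$, $Q\ge1$ and $d\ge CN\log(2NQ)$. For every pattern there is a law satisfying Assumptions 3.1–3.3 on which every protocol with at most $Q$ operations has*

$$\mathbb E\|\hat w-w^*\|^2\ge\frac{c\,\zeta^2}{\mu^2N^2}\sum_{k=1}^N\Big[\min\Big\{1,\frac\kappa{A_k}-\frac\kappa N\Big\}+\min\Big\{1,\frac\kappa{B_k}-\frac\kappa N\Big\}\Big].\tag{5}$$

The sum in (5) is at least $\psi$, and it equals $\kappa\psi$ when $M\ge\kappa$. The budget $Q$ may be exponential in $d/N$. Through operations of the third type, the theorem covers stored data, sketches and finite-precision Hessians.

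## 4 Main Results

### 4.1 The Rate of Every Pattern

Let $\mathcal E(\pi)$ be the smallest worst-case value of $\mathbb E\|\hat w-w^*\|^2$ over protocols with at most $Q$ operations.

**Corollary 4.1.** *Let $\kappa\ge2$, $Q\ge CN^2$ and $d\ge CN\log(2NQ)$. For every pattern,*

$$c\,\psi\le\frac{\mu^2N^2}{\zeta^2}\,\mathcal E(\pi)\le C\kappa^{12}\psi.$$

*If also $M\ge\kappa^{11}$ and $P\ge\kappa^2$, then $\mathcal E(\pi)=\Theta\big(\kappa\zeta^2\psi/(\mu N)^2\big)$ with universal constants.*

**Table 1.** Minimax error for fixed $\kappa$, in units of $\zeta^2/\mu^2$.

| Pattern | Order of the error |
|---|---|
| All arrivals precede all departures | $0$ |
| $p$ devices leave, then $q$ arrive; all other pairs meet ($p,q\le N/2$) | $pq/N^4$ |
| One device leaves when $A$ have arrived; all other pairs meet | $(1/A-1/N)/N^2$ |
| One device arrives when $B$ remain, itself included; all other pairs meet | $(1/B-1/N)/N^2$ |
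| $W$ devices start, and each departure is replaced until all $N$ have arrived | $(1-W/N)^2\log(2N/W)/N^2$ |

In the last row, the rate does not depend on which device leaves at each step. Keeping a fixed core online is no better than replacing the oldest device.

### 4.2 Reacting to Unforeseen Events

Advance knowledge of the pattern does not affect the attainable rate.

**Corollary 4.2.** *Suppose that only an upper bound on $N$ is known, and that the coordinator can complete any finite number of operations between events. Then one protocol satisfies (4) at all times and on all patterns. At each time, the target is the minimizer over all devices seen so far, and the pattern is truncated at that time.*

The operation count of this protocol is independent of $d$, but it is not polynomial in $N$.

### 4.3 Keeping Applicability on Departures

Consider the second row of Table 1. Excluding the $p$ departed devices moves the optimum by a mean squared distance of order $p\zeta^2/(\mu N)^2$, already for quadratics. For fixed $\kappa$, hand-over multiplies this error by a factor of order $q/N^2$. A departure is therefore costly only through the arrivals that follow it. This conclusion needs Assumption 3.2.

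**Corollary 4.3.** *Let $N$ be even, $\kappa=2$, and $Q,d$ be as in Corollary 4.1. Suppose half of the devices leave before the other half arrive, and all other pairs meet. Then $\mathcal E(\pi)=\Theta(\zeta^2/(\mu N)^2)$. Without Assumption 3.2, the minimax error is $\Omega(\zeta^2/\mu^2)$.*

## 5 Conclusion and Future Work

When participation is independent of the data, a model can remain applicable to devices that have left, and the counts in (1) determine how accurately. Our results concern exact local gradients, equal device weights and one interval per device. The lower bound needs high dimension. The sharp dependence on $\kappa$ remains open for very small cohorts or very few non-overlapping pairs. Patterns in which devices return, and partial dependence between participation and data, are natural next cases.

## References

- Bertsekas, D. (2011). Incremental proximal methods for large scale convex optimization. *Mathematical Programming*.
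- Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. arXiv:2204.10830.
- Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Frostig, R., Ge, R., Kakade, S., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Gu, X., Huang, K., Zhang, J., and Huang, L. (2021). Fast federated learning in the presence of arbitrary device unavailability. arXiv:2106.04159.
- Hendrickx, J. and Rabbat, M. (2020). Stability of decentralized gradient descent in open multi-agent systems. *CDC*.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*.
- Li, C. J., Mou, W., Wainwright, M., and Jordan, M. (2020). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. arXiv:2008.12690.
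- Mavrothalassitis, I., Skoulakis, S., Dadi, L., and Cevher, V. (2024). Efficient continual finite-sum minimization. arXiv:2406.04731.
- McMahan, B. et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Mishchenko, K., Khaled, A., and Richtárik, P. (2020). Random reshuffling: Simple analysis with vast improvements. *NeurIPS*.
- Ruan, Y., Zhang, X., Liang, S.-C., and Joe-Wong, C. (2021). Towards flexible device participation in federated learning. *AISTATS*. arXiv:2006.06954.
- Shamir, O. (2016). Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570.
- Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Tao, Y. et al. (2026). One-shot federated model editing for device dynamics at the edge. arXiv:2610.35212.
- Wang, S. and Ji, M. (2022). A unified analysis of federated learning with arbitrary client participation. *NeurIPS*.
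- Xiang, M., Ioannidis, S., Yeh, E., Joe-Wong, C., and Su, L. (2026). Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763.
- Ying, B., Li, Z., and Yang, H. (2025). Exact and linear convergence for federated learning under arbitrary client participation is attainable. arXiv:2503.20117.

## A Proof of Theorems and Corollaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### A.1 Proof of Theorem 3.1

#### A.1.1 Equivalent View

Define

$$g_k=\nabla F_k(w^*),\quad h_k(w)=\nabla F_k(w)-g_k,\quad D_k(w)=F_k(w)-F_k(w^*)-\langle g_k,w-w^*\rangle.$$

Then $\sum_kg_k=0$. Smoothness and convexity give $\|h_k(w)\|^2\le2LD_k(w)$ and $\|h_k(w)\|^2\le L\langle h_k(w),w-w^*\rangle$.

All our bounds are linear in $\zeta^2$, so we may condition on the unordered collection of objectives. Then $w^*$ is fixed, the order is uniform, and we take $\zeta^2=\frac1N\sum_k\|g_k\|^2$.

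Let $\bar h_s$ be the average of $h_k$ over $G_s$, and put $\xi_s=m_s(\bar h_s(y_s)-\bar h_{s+1}(y_s))$. Summation by parts in (2) gives

$$\ell_{s-1}+m_s\nabla\bar F_s(w^*)=\sum_{k\le m_s}g_k+\sum_{i<s}\xi_i.\tag{6}$$

Hence the gradient of (3) at $w^*$ is exactly $\sum_{i<s}\xi_i$.

Let $u_j=N-A_j$ be the number of devices still to arrive when $j$ leaves. It is nonincreasing in $j$, and $A_j\ge j$. Writing $1/B_k-1/N$ as a telescoping sum over the departures that precede $k$'s arrival gives

$$\psi=\sum_j\frac{u_j}{NA_j}+\sum_{j<N}\frac{u_j}{(N-j)(N-j+1)}.\tag{7}$$

#### A.1.2 Key Lemmas

**Lemma A.1.** *Let $x_1,\dots,x_m$, $m\ge2$, be fixed vectors in uniformly random order, with mean $\bar x$ and variance $V=\frac1m\sum_i\|x_i-\bar x\|^2$. If $\sum_ic_i=0$, then $\sum_ic_ix_i$ has mean zero and second moment $\frac m{m-1}V\sum_ic_i^2$. In particular, the average of $t$ entries has mean squared distance $\frac{V(m-t)}{t(m-1)}$ from $\bar x$.*

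*Proof.* Expand, using $\mathbb E\langle x_i-\bar x,x_j-\bar x\rangle=-V/(m-1)$ for $i\ne j$. ∎

A *pass* over $m$ devices, relabeled $1,\dots,m$, computes

$$x_t=\arg\min_x\Big\{\phi_t(x)+\frac{\mu(t-1)}2\|x-x_{t-1}\|^2\Big\},$$

where $\phi_t$ is $F_t$ plus a linear function. The pass is *plain* if $\phi_t=F_t$. Its *tail average* $y$ is the average of $x_{t-1}$ over $\lceil m/2\rceil<t\le m$, or $x_1$ if $m=1$.

**Lemma A.2.** *Suppose the $\phi_t$ are in uniformly random order, given their unordered collection. Let the vectors $\rho_t=\nabla\phi_t(w^*)$ have average $\bar\rho$ and variance $V$, and put $\beta=\mathbb E[\|\bar\rho\|^2+V/m]$.*

*(a) $\mu^2\mathbb E\|x_m-w^*\|^2\lesssim\beta$.*

*(b) For a plain pass and any device $j$ outside it, $\mathbb E\|h_j(y)\|^2\lesssim\zeta^2(\kappa/m+\kappa^3/m^3)$.*

*Proof.* First condition on the collection. Put $Z_t=\mu t(x_t-w^*)$ and $\hat h_t=h_t(x_t)-\mu(x_t-w^*)$. Optimality of $x_t$ reads $Z_t+\hat h_t=Z_{t-1}-\rho_t$. Strong convexity gives

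$$\langle\hat h_t,x_t-w^*\rangle\ge\hat D_t:=D_t(x_t)-\tfrac\mu2\|x_t-w^*\|^2\ge0.$$

Therefore

$$\|Z_t\|^2+2\mu t\hat D_t\le\|Z_{t-1}\|^2-2\langle Z_{t-1},\rho_t\rangle+\|\rho_t\|^2.$$

Given the past, the mean of $\rho_t$ is the average of the last $m-t+1$ entries. By Lemma A.1, its root mean square distance from $\bar\rho$ is at most $\sqrt{V/(m-t+1)}$. Let $z^2=\max_t\mathbb E\|Z_t\|^2$. Summing and using Cauchy–Schwarz, for every $t$,

$$\mathbb E\|Z_t\|^2+2\mu\sum_{i\le t}i\,\mathbb E\hat D_i\le2z\big(m\|\bar\rho\|+2\sqrt{mV}\big)+m(\|\bar\rho\|^2+V).$$

Solving for $z$ and removing the conditioning shows that $\max_t\mathbb E\|Z_t\|^2$ and $\mu\sum_tt\,\mathbb E\hat D_t$ are both $\lesssim m^2\beta$. This proves (a).

For (b), Lemma A.1 gives $\beta\lesssim\zeta^2/m$. The case $m=1$ follows from (a) and smoothness. For $m\ge2$, the two bounds just obtained show that the average of $\mathbb ED_t(x_t)$ over the tail is $\lesssim\zeta^2/(\mu m)$. In the tail, $\|x_t-x_{t-1}\|\le2\|h_t(x_t)+g_t\|/(\mu m)$, so

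$$D_t(x_{t-1})\le2D_t(x_t)+L\|x_t-x_{t-1}\|^2\lesssim\Big(1+\frac{\kappa^2}{m^2}\Big)D_t(x_t)+\frac{\kappa\|g_t\|^2}{\mu m^2}.$$

Exchangeability gives $\mathbb ED_j(x_{t-1})=\mathbb ED_t(x_{t-1})$. Now use the convexity of $D_j$ and $\|h_j\|^2\le2LD_j$. ∎

The next lemma is a version, for groups of devices, of the objective-shift bound of Ruan et al. (2021).

**Lemma A.3.** *Let $N\ge\kappa$, let $U$ be a fixed set of $n\ge N/2$ devices, and let $w_U$ minimize $\sum_{k\in U}F_k$. Then*

$$\mathbb E\|h_j(w_U)\|^2\lesssim\frac{\zeta^2}{N^2}\big(\kappa(N-n)+\kappa^2\mathbf 1\{j\notin U\}\big).$$

*In particular, $\mathbb E\|\nabla F_j(w_U)\|^2\lesssim\zeta^2$ for $j\in U$.*

*Proof.* Put $g_U=\sum_{k\in U}g_k$. Lemma A.1 gives $\mathbb E\|g_U\|^2\le(N-n)\zeta^2$. We have $\sum_{k\in U}h_k(w_U)=-g_U$ and $\|w_U-w^*\|\le\|g_U\|/(\mu n)$. Hence

$$\sum_{k\in U}\|h_k(w_U)\|^2\le L\langle-g_U,w_U-w^*\rangle\le\kappa\|g_U\|^2/n.$$

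By symmetry this proves the claims for $j\in U$. For $j\notin U$, put $U'=U\cup\{j\}$. Strong convexity gives $\|w_U-w_{U'}\|\le\|\nabla F_j(w_{U'})\|/(\mu n)$. Apply the first case to $U'$ and use that $h_j$ is $L$-Lipschitz. ∎

#### A.1.3 The Protocol in Full

Let $b$ be the power of two with $C_0\kappa^3\le b<2C_0\kappa^3$. The constant $C_0\ge1$ is chosen last, and no hidden constant depends on it. Put

$$\Phi=\Phi(\pi)=\kappa\psi+\min\{b,\,b^4\psi/M\}+b/N^2.$$

If $\psi>0$, then $\psi\ge1/M-1/N\ge1/(2M^2)$. Consequently,

$$\psi>0\ \text{ and }\ M\le100b\quad\Longrightarrow\quad\Phi\gtrsim b.\tag{8}$$

For a universal $K_0$ and every $K\ge K_0$, we define a protocol $\mathcal P(\pi,K)$ and prove by induction on $N$ that

$$\mu^2N^2\,\mathbb E\|\hat w-w^*\|^2\le K\zeta^2\Phi(\pi).\tag{9}$$

Taking $K=K_0$ gives (4). Larger values of $K$ serve to keep the recursion small.

**Base cases.** If $\psi=0$, all devices are present together, and we minimize their sum. Otherwise, if $N\le100b$ or $K\ge K_0N^3$, we return the last point of a plain pass in departure order. By Lemma A.2(a), the left side of (9) is then $\lesssim N\zeta^2$. For large $K_0$ this suffices, by (8) in the first case and by $\Phi\ge N^{-2}$ in the second.

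**Groups.** In all other cases, take the largest $p$ for which the sequence $1,2,\dots,2^p,2^{p-1},\dots,b$ has sum $3\cdot2^p-1-b\le N$. Then $2^p>N/6$, and the remainder is below $3\cdot2^p$. Absorb the remainder in the increasing part by inserting at most two extra copies of $2^p$ and at most one of each smaller power. The result is the sequence of sizes $n_s$.

Call $s$ *rising* up to the last copy of $2^p$, and *falling* afterwards. Put $r_s=n_s+\dots+n_S\ge b$ and $\lambda_s=m_s^2/n_s$.

- For rising $s$, we have $m_s\le5n_s$, $r_s>N/6$ and $\lambda_s\asymp n_s$.
- For falling $s$, we have $r_s<2n_s$, $m_{s-1}>N/6$ and $\lambda_s\asymp N^2/r_s$.

Summing geometric series gives, for $0<x\le N$ and $\alpha\in\{0,1/3\}$,

$$\sum_{s:\,r_s\ge x}\lambda_sr_s^\alpha/N^2\lesssim x^{\alpha-1}.\tag{10}$$

Let $t_s$ be the moment just before the first departure from $G_s$. Let $v_s\le r_s$ be the number of devices that have not arrived by $t_s$.

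**The last group.** If $v_S>0$, we postpone the arrival of every member of $G_S$ until $G_{S-1}$ has left. This multiplies $\Phi$ by at most a constant, as follows.

We have $M<b$, so $\Phi\gtrsim b$ by (8). The second sum in (1) grows by at most $1$. For $j\notin G_S$, the new $A_j$ is at least $\max\{j,A_j-b\}$. The terms with $A_j<2b$ thus total $O(\log2b)$. The others are at most $2(u_j+b)/(NA_j)$ each, and total $O(\psi+\log2b)$. Finally, $\kappa\log2b\lesssim b$. From now on, $\pi$ denotes the modified pattern.

Let $s^*$ be the first $s$ with $v_s=0$, or $S$ if there is none. We perform (2) for each $s<s^*$. The members of $G_s\cup G_{s+1}$ report their gradients at $y_s$ at time $t_s$, or on arrival if that is later. For these $s$, some device arrives after $t_s$, so $r_s\ge\max\{b,M\}$. Call $s<s^*$ *early* if $v_s>N/40$, and *late* otherwise.

**Early scouts.** Let $U_s$ consist of $G_{s-1}$ and those members of $G_{s+2},\dots,G_S$ that have arrived by $t_s$. Here $G_0=\emptyset$, and if $U_1$ is empty we use $\{1\}$ instead. The point $y_s$ is the tail average of a plain pass over $U_s$, completed at $t_s$.

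**Late scouts.** For each $i<S$, fix a partition of $G_i\cup G_{i+1}$ into $\min\{n_i,n_{i+1}\}$ *teams*. Each team has two or three members and contains the same fraction of $G_i$ as of $G_{i+1}$. Scout $s$ uses the teams for $i=s,s+2,\dots$. If $G_S$ is left over, its members form teams of one. A team is *ready* if all its members have arrived by $t_s$.

Call a device $j\le m_{s-1}$ *exposed* if $A_j\le\min\{4r_s,7N/8\}$. The exposed devices form an initial segment. Let $q_s$ be the smaller of their number and $\lfloor r_s/8\rfloor$. Define a pattern $\pi_s$ on a set $U_s$ as follows.

- Devices $q_s+1,\dots,m_{s-1}$ keep their intervals.
- The members of each ready team arrive when its last member does, and leave at $t_s$. They are assigned to that team's positions in $\pi_s$ **in uniformly random order**.
- All other devices are omitted.

Let $y_s$ be the output of $\mathcal P(\pi_s,Kr_s^{1/4})$. Different scouts use independent randomness. Since

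$$1\le N-|U_s|\le3v_s+q_s\le N/5,\tag{11}$$

the induction hypothesis applies to this call.

**Output.** If $v_{s^*}=0$, minimize (3) with $s=s^*$. Otherwise, return the last point of a pass over $G_S$ with

$$\phi_k(w)=F_k(w)+\tfrac1N\big\langle\ell_{S-2}+m_{S-1}\big(\nabla\bar F_{S-1}(y_{S-1})-\nabla F_k(y_{S-1})\big),w\big\rangle.$$

#### A.1.4 Bounding the Hand-over Error

Let $H_s$ be the average of $\mathbb E\|h_j(y_s)\|^2$ over $j\in G_s\cup G_{s+1}$.

**Lemma A.4.** $\displaystyle\mu^2N^2\,\mathbb E\|\hat w-w^*\|^2\lesssim\zeta^2\Phi+\sum_{s<s^*}\lambda_sH_s.$

*Proof.* We first show that $\mathbb E\|\sum_s\xi_s\|^2\lesssim\sum_s\lambda_sH_s$. The triangle inequality gives $\mathbb E\|\xi_1\|^2\lesssim H_1$.

Let $s\ge2$ be early. Condition on everything except the order within $G_s\cup G_{s+1}$. This fixes $y_s$ and every early $\xi_i$ with $i\ge s+3$. By Lemma A.1, $\xi_s$ has conditional mean zero and $\mathbb E\|\xi_s\|^2\lesssim\lambda_sH_s$. So the early terms in one residue class modulo 3 are orthogonal.

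Let $s$ be late, and consider the late scouts $i\le s$ with $i\equiv s\pmod2$. Each of them either omits a given team of $G_s\cup G_{s+1}$ or receives it in random order. The joint law of their outputs, given the objectives, is therefore unchanged when objectives are permuted within these teams.

Now condition on these outputs, on the objectives outside $G_s\cup G_{s+1}$, and on the unordered content of each of these teams. The orders within teams remain independent and uniform. The coefficients of $\xi_s$ are $m_s/n_s$ and $-m_s/n_{s+1}$, and they sum to zero on each team. Lemma A.1, applied to each team, again gives conditional mean zero and $\mathbb E\|\xi_s\|^2\lesssim\lambda_sH_s$. The conditioning fixes every earlier late $\xi_i$ of the same parity, so late terms of equal parity are orthogonal.

The sum thus splits into at most six orthogonal families, which proves the claim.

If $v_{s^*}=0$, the lemma follows from (6), because (3) is $N\mu$-strongly convex. Otherwise no scout has used $G_S$, so the final pass satisfies the hypothesis of Lemma A.2. By (6), $\bar\rho=\frac1N\sum_s\xi_s$. Up to a vector common to all $k$,

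$$\rho_k=\tfrac bNg_k-\tfrac{m_{S-1}}Nh_k(y_{S-1}).$$

Hence $N^2\mathbb EV/b\lesssim b\zeta^2+\lambda_{S-1}H_{S-1}$. In this case $b\lesssim\Phi$, which finishes the proof. ∎

**Lemma A.5.** $\displaystyle\sum_{s<s^*}\frac{\lambda_sv_s}{N(N-v_s)}\lesssim\psi.$

*Proof.* The term $s=1$ is the first term of (7). For $s\ge2$ we have $v_s\le u_j$ for all $j\in G_{s-1}$.

If $s$ is rising, then $\lambda_s\lesssim n_{s-1}$. The term is then bounded, up to a constant, by the part of the first sum in (7) indexed by $G_{s-1}$.

If $s$ is falling, then $N-v_s\ge m_{s-1}>N/6$, so the term is $\lesssim v_s/n_s$. Since $N-j+1\le4n_s$ on $G_{s-1}$, the corresponding part of the second sum bounds it. ∎

#### A.1.5 Bounding the Scouts' Patterns

**Lemma A.6.** *For each late $s$, either $\Phi(\pi_s)\lesssim\Phi$, or both $\psi\gtrsim1$ and $\Phi(\pi_s)\lesssim\kappa\psi\log(2r_s)+b$.*

*Proof.* Primes denote quantities of $\pi_s$. Only retained devices $j\le m_{s-1}$ contribute to (7) for $\pi_s$. A device that has not yet arrived delays at most two teammates. Hence

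$$u_j'\le3u_j,\qquad A_j'\ge A_j-\min\{2u_j,r_s\}-q_s.$$

*First sum in (7).* If $j$ is not exposed, then $A_j>4r_s$ or $u_j<N/8$. In either case $A_j'\ge A_j/2$, so its term grows by at most a constant factor.

An exposed device is retained only if there are more than $r_s/8$ exposed devices. Each of them contributes at least $1/(8A_j)\ge1/(32r_s)$ to $\psi$, so then $\psi\gtrsim1$. The retained ones satisfy $A_j'\ge j-q_s$ and $j\le4r_s$, and so contribute $O(\log2r_s)$ to $\psi'$.

*Second sum in (7).* The term of $j$ is $u_j'/(R_j(R_j+1))$, where $R_j$ counts the devices of $\pi_s$ that leave after $j$. We have

$$R_j\ge N-j-\min\{3v_s,r_s\},\qquad N-j\ge r_s.$$

If $v_s\le r_s/6$ or $N-j\ge2r_s$, then $R_j\ge(N-j)/2$, and the term grows by at most a constant factor.

The remaining terms have $u_j'\le R_j$ and distinct values $R_j<2r_s$, so they total $O(\log2r_s)$. They occur only if $v_s>r_s/6$. Then $r_s<6N/40<N/6$, so $s$ is falling, and Lemma A.5 gives $\psi\gtrsim v_s/r_s\gtrsim1$.

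*Conclusion.* If an exposed device is retained or $v_s>r_s/6$, we have shown the second alternative. Otherwise $\psi'\lesssim\psi$. In that case every $A_j'$ is at least $M/2$, and every $B_j'$ is at least $r_s-3v_s\ge r_s/2\ge M/2$. With (11), this gives $\Phi(\pi_s)\lesssim\Phi$. ∎

#### A.1.6 Completing the Induction

**Early terms.** Put $a_s=N-v_s\ge M$. Since $r_s\ge v_s>N/40$, we have $m_{s+1}\lesssim n_s$ and $\lambda_s\lesssim n_s\lesssim a_s$. Also $a_s\le|U_s|+m_{s+1}\lesssim|U_s|$. Lemma A.2(b) gives

$$H_s\lesssim\zeta^2(\kappa/a_s+\kappa^3/a_s^3).$$

In the exceptional case $U_1=\{1\}$, the same bound follows from smoothness and $a_1\le3$.

Lemma A.5 and $v_s>N/40$ give $\sum_{\text{early}}\lambda_s/a_s\lesssim\psi$. The sum $\sum_{\text{early}}\lambda_s/a_s^3$ is therefore $\lesssim\psi/M^2$, and it is also $\lesssim\sum_sn_s^{-2}\lesssim1$. Thus $\sum_{\text{early}}\lambda_sH_s\lesssim\zeta^2\Phi$.

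**Late terms.** At most $3v_s$ members of $G_s\cup G_{s+1}$ lie outside $U_s$. Use

$$\|h_j(y_s)\|\le\|h_j(w_{U_s})\|+L\|y_s-w_{U_s}\|.$$

Lemma A.3 bounds the first term. It also shows that the scout's exchangeable population has heterogeneity $O(\zeta^2)$ at its own minimizer, so the induction hypothesis bounds the second term. We obtain

$$H_s\lesssim\frac{\zeta^2}{N^2}\Big[\kappa v_s+\kappa q_s+\kappa^2\min\Big\{1,\frac{v_s}{n_s}\Big\}+\kappa^2Kr_s^{1/4}\Phi(\pi_s)\Big].$$

Multiply the four terms in brackets by $\lambda_s/N^2$ and sum over late $s$.

1. The first gives $O(\kappa\psi)$, by Lemma A.5.
2. A device $j$ is exposed only when $r_s\ge A_j/4$. By (10), the second gives $O\big(\kappa\sum_{j:\,A_j\le7N/8}1/A_j\big)=O(\kappa\psi)$.
3. The third is bounded by the first when $n_s\ge\kappa$. The other groups are rising, and give $O(\kappa^3/N^2)$.
4. Put $x=\max\{b,M\}$. By Lemma A.6 and (10), the fourth gives $O(K\kappa^2x^{-2/3}\Phi)$, plus $O(K\kappa^2x^{-2/3}b)$ if the second alternative of Lemma A.6 occurs. In that event $\psi\gtrsim1$. Then $b\lesssim\Phi$ if $M\le b^3$, and $x^{-2/3}b\le b^{-1}\lesssim b^{-2/3}\Phi$ otherwise. The total is $O(K\kappa^2b^{-2/3}\Phi)$.

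Since $\kappa^2b^{-2/3}\le C_0^{-2/3}$, Lemma A.4 yields a universal $C_1$ such that

$$\mu^2N^2\,\mathbb E\|\hat w-w^*\|^2\le C_1\big(1+KC_0^{-2/3}\big)\zeta^2\Phi.$$

Here $C_1$ absorbs the constant lost by postponing $G_S$, so the inequality holds for the original pattern. Choosing $K_0\ge2C_1$ and $C_0^{2/3}\ge2C_1$ proves (9).

**Counting operations.** There are $O(\log N)$ rising groups, each with $r_s>N/6$. The falling groups have geometric sizes, all at least $b$. Since $N>100b$, we can enlarge $C_0$, depending only on $\epsilon$, so that $\sum_sr_s^{-\epsilon/16}\le1/2$ in every non-base call.

Give a call with parameter $K$ the weight $(K_0/K)^{\epsilon/4}$. Its children have at most half its weight in total, so all weights sum to at most $2$. A non-base call has weight at least $N^{-3\epsilon/4}$, so there are at most $2N^{3\epsilon/4}$ such calls. Each of them, together with its base-case children, involves a given device in $O(\log N)$ operations. The total is $O_\epsilon(N^\epsilon)$. ∎

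### A.2 Proof of Theorem 3.2

Assume $\psi>0$, since otherwise there is nothing to prove. We build two instances, each a sum of independent blocks on disjoint coordinates. Unused coordinates carry $\frac\mu2\|\cdot\|^2$.

#### A.2.1 One Block

A block has variables $x\in\mathbb R^\nu$ and $z\in\mathbb R^H$. By the volume bound, the unit ball of $\mathbb R^\nu$ contains a set $\mathcal C$ of $2^\nu$ points at mutual distance at least $1/2$. Let $\delta_i=16^{1-i}\delta_1$.

A *node* of level $i\le H$ is a sequence $\mathbf c\in\mathcal C^i$. Its center and its bump are

$$\theta(\mathbf c)=\sum_{l\le i}\delta_lc_l,\qquad\varphi_{\mathbf c}(x)=\varphi\Big(\frac{x-\theta(\mathbf c)}{\delta_i}\Big).$$

Here $\varphi$ has a fixed smooth radial profile, equals $1$ for $\|x\|\le1/8$, and vanishes for $\|x\|\ge1/5$. Siblings have disjoint closed supports. The support of a child lies in the interior of the set where its parent's bump equals $1$. So the nodes whose supports contain a given point form a chain, and all their bumps but the deepest are constant near that point.

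Fix a smooth, compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. For a table of bits $\tau_k(\mathbf c)$, define

$$T_k(x,z)=\sum_{i\le H}\sum_{\mathbf c\in\mathcal C^i}\tau_k(\mathbf c)\,\delta_i^2\,\varphi_{\mathbf c}(x)\,\chi(z_i/\delta_i).$$

The $zz$ part of its Hessian is diagonal and bounded. At most one bump contributes to the other parts. Hence $\eta\|\nabla^2T_k\|\le1$ for a universal $\eta\in(0,1]$.

Let $J$ be a uniformly random set of $n=\lceil N/\kappa\rceil\le2N/\kappa$ devices. On this block, device $k$ holds

$$f_k=\frac\mu2\big(\|x-\alpha_k\|^2+\|z\|^2\big)+\mathbf 1\{k\in J\}\frac{\mu N}{4n}\Big(\frac{\|x\|^2+\|z\|^2}2-\eta T_k(x,z)\Big).$$

Its Hessian has eigenvalues between $\mu$ and $\mu+L/2\le L$.

Draw a uniform path $(c_1,\dots,c_H)\in\mathcal C^H$, with center $\theta$. The vectors $\alpha_k$ will be exchangeable, with average $5\theta/4$. Independently for each node, draw a uniform bias in $[0,1]$, and then draw that node's entries for $k\in J$ as independent bits with this bias. The pair $(J,\text{tables})$ is independent of the path and the $\alpha_k$.

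All bumps are constant near $\theta$. Setting the gradient to zero shows that the average objective is minimized at

$$x^*=\theta,\qquad z_i^*=\frac{\eta\delta_i}5\,\bar\tau(c_1,\dots,c_i),\tag{12}$$

where $\bar\tau$ averages over $J$. At this point $\|\nabla f_k\|\lesssim\mu\|\alpha_k\|+(\mu+L\mathbf 1\{k\in J\})\delta_1$, so

$$\mathbb E\|\nabla f_k(x^*,z^*)\|^2\lesssim\mu^2\big(\mathbb E\|\alpha_k\|^2+\kappa\delta_1^2\big).\tag{13}$$

#### A.2.2 What Departed Devices Can Leave Behind

Fix a block, a level $i$ and a time $t$. For $c\in\mathcal C$, let $X_c$ collect the entries at node $(c_1,\dots,c_{i-1},c)$ of those devices in $J$ that have left by $t$. Let $Y$ consist of:

- the protocol's randomness and all other blocks;
- $J$, all $c_l$ with $l\ne i$, and the $\alpha_k$ of devices that have arrived by $t$;
- all table entries outside the $X_c$.

Put $\gamma=\mathbb E\max_c\Pr(c_i=c\mid Y)$ and $Q'=Q(\nu+N+1)$. Let $n'$ be the number of devices in $J$ that have not left by $t$.

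**Lemma A.7.** *The output coordinate $\hat z_i$ of any protocol with at most $Q$ operations satisfies*

$$\mathbb E(\hat z_i-z_i^*)^2\ge\Big(\frac{\eta\delta_i}5\Big)^2\Big(\mathbb E\frac{n-n'}{6n(n'+2)}-\frac{Q'\gamma}2\Big).$$

*Proof.* Given $Y$, each answer before time $t$ can be encoded in $\nu+N+1$ bits. For a query or a minimization, consider the query point or the minimizer. It lies in the support of at most one candidate node $c$. Record that $c$, if it exists, together with $X_c$.

This record determines the answer to a query. It also determines a minimizer. Indeed, setting the other $X_{c'}$ to zero preserves strong convexity and changes nothing near that point. An operation of the third type needs only its one bit.

Let $\Pi$ be the full record up to time $t$. It is a function of $Y$ and $X=(X_c)_c$, with entropy at most $Q'$. Later operations do not involve the departed devices. So the output is a function of $Y$, $\Pi$ and $\alpha=(\alpha_k)_k$.

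Given $Y$, the $X_c$ are independent of one another, and $X$ is independent of $(c_i,\alpha)$. Let $\bar\tau_c$ be the average entry at candidate $c$. By (12), the error is at least $(\eta\delta_i/5)^2$ times

$$\mathbb E\sum_c\Pr(c_i=c\mid Y)\operatorname{Var}(\bar\tau_c\mid Y,\Pi).\tag{14}$$

Fix a value of $Y$. Since $\bar\tau_c\in[0,1]$, Pinsker's inequality shows that conditioning on $\Pi$ reduces its expected variance by at most $I(X_c;\Pi)/2$. Independence gives $\sum_cI(X_c;\Pi)\le I(X;\Pi)\le Q'$. Removing $\Pi$ from (14) therefore increases it by at most $Q'\gamma/2$.

Without $\Pi$, the observer knows $n'$ of the $n$ bits at the true node. By the beta-binomial variance formula, the expected posterior variance of their average is

$$\frac{(n-n')(n+2)}{6n^2(n'+2)}\ge\frac{n-n'}{6n(n'+2)}.\qquad∎$$

In both instances below, $\gamma\le2^{-\nu/4}$, and the $\delta_i^2$ sum to $O(\zeta^2/\mu^2)$ over all blocks and levels. The right side of (5) is at least $c\zeta^2/(\mu^2N^4)$. Taking $\nu$ to be a large constant times $\log(2NQ)$ thus makes the terms $Q'\gamma/2$ negligible, and we omit them. Both instances use $O(N\log(2NQ))$ coordinates.

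#### A.2.3 The Cost of Arrivals

Use $N$ blocks with $H=1$. In each block, choose an independent uniform *owner* $o$. Set $\alpha_o=\frac54N\delta_1c_1$, and $\alpha_k=0$ for $k\ne o$. By (13), Assumption 3.3 holds with $\delta_1\asymp\zeta/(\mu N)$.

Condition on $o$, and take $t$ just before $o$ arrives. Then $\gamma=2^{-\nu}$ and $\mathbb En'=nB_o/N$. The function $x\mapsto(n-x)/(x+2)$ is convex, so

$$\mathbb E\frac{n-n'}{6n(n'+2)}\ge\frac{1-B_o/N}{12(1+B_o/\kappa)}\gtrsim\min\Big\{1,\frac\kappa{B_o}-\frac\kappa N\Big\}.$$

For the last step, separate the cases $B_o\le N/2$ and $B_o>N/2\ge\kappa/2$. Averaging over the owner and summing over the blocks gives the $B_k$ part of (5).

This instance also accounts for all departures with $A_j>N/512$, because

$$\sum_{j:\,A_j>N/512}\Big(\frac\kappa{A_j}-\frac\kappa N\Big)\lesssim\frac{\kappa P}{N^2}=\sum_k\frac{\kappa(N-B_k)}{N^2}\le\sum_k\min\Big\{1,\frac\kappa{B_k}-\frac\kappa N\Big\}.$$

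#### A.2.4 The Cost of Early Departures

Use $\lceil\kappa\rceil$ blocks. Put $N_i=256^{i-1}\kappa/2$, and let $H$ be the largest $i$ with $N_i\le N/2$. Then $H\ge1$ and $N_H>N/512$. Set

$$\delta_i^2=\frac{\sigma^2}{10N_i},\qquad\alpha_k=\frac54\theta+\omega_k-\frac1N\sum_j\omega_j,$$

with independent $\omega_k\sim\mathcal N(0,\sigma^2I/\nu)$. By (13), Assumption 3.3 holds with $\sigma^2\asymp\zeta^2/(\mu^2\kappa)$.

Let $j_i$ be the number of devices with $A_j\le N_i$. If $j_i\ge1$, take $t$ just after device $j_i$ leaves. By then $a\le N_i$ devices have arrived.

Given the path, their vectors $\alpha_k$ are Gaussian with covariance $\frac{\sigma^2}\nu(I_a-\mathbf 1\mathbf 1^\top/N)\otimes I_\nu$. The digit $c_i$ shifts the mean by a vector of squared Mahalanobis length at most

$$\frac{25}{16}\,\delta_i^2\,\frac\nu{\sigma^2}\,\frac a{1-a/N}\le\frac{5\nu}{16}.$$

So the likelihood ratio $\Lambda_c$ against the unshifted law has $\mathbb E_0\Lambda_c^2\le e^{5\nu/16}\le2^{\nu/2}$. Consequently,

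$$\gamma=2^{-\nu}\,\mathbb E_0\max_c\Lambda_c\le2^{-\nu}\Big(\sum_c\mathbb E_0\Lambda_c^2\Big)^{1/2}\le2^{-\nu/4}.$$

Also $\mathbb E(n-n')=nj_i/N$ and $n'+2\le3n$. Lemma A.7 therefore gives error $\gtrsim\delta_i^2\kappa j_i/N^2$ on this coordinate. Summing over blocks and levels, the error is at least a constant times

$$\frac{\zeta^2}{\mu^2N^2}\sum_{i\le H}\frac{\kappa j_i}{N_i}\gtrsim\frac{\zeta^2}{\mu^2N^2}\sum_{j:\,A_j\le N_H}\min\Big\{1,\frac\kappa{A_j}\Big\}.$$

The last step holds because the first $N_i\ge A_j$ is at most $\max\{\kappa/2,256A_j\}$.

Together the two instances account for every term of (5). The one with the larger bound proves the theorem. ∎

### A.3 Proof of Corollary 4.1

For the upper bounds, use Theorem 3.1 with $\epsilon=1$ and $\psi\ge P/N^2$. If $M\ge\kappa^{11}$ and $P\ge\kappa^2$, both boundary terms in (4) are at most $\kappa\psi$.

For the general lower bound, apply Theorem 3.2 to the subclass with condition number $2$. For the sharp one, apply it with $\kappa\le M\le N$, where the sum in (5) equals $\kappa\psi$.

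Table 1 follows by evaluating (1). Its second row has $\psi=\frac{pq}{N(N-q)}+\frac{pq}{N(N-p)}$. Its third has $\psi=\frac{N-A}{NA}+\frac{N-A}{N(N-1)}$, and the fourth is the time reversal of the third. The last has $\psi=2\sum_{i=W}^{N-1}(1/i-1/N)$. ∎

### A.4 Proof of Corollary 4.2

Label devices by order of arrival. With $N$ bounded, there are finitely many possible orders of events. Run the protocol of Theorem 3.1 for each of them in parallel, and discard a run when its order disagrees with the observed history. Each surviving run uses only devices that are present.

At any time, one surviving run corresponds to all present devices leaving next, with no further arrivals. Complete a copy of that run immediately and report its output. ∎

### A.5 Proof of Corollary 4.3

This pattern has $\psi=1$, which gives the first claim.

For the second, use one block with $H=1$. Let $J$ be the first half of the devices, with $\alpha_k=0$ and one shared table of independent fair bits. Give the second half $\alpha_k=\frac52\delta_1c_1$. For a suitable $\delta_1\asymp\zeta/\mu$, every gradient at the optimum has norm at most $\zeta$.

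Take $t$ between the two halves. The proof of Lemma A.7 applies with $\gamma=2^{-\nu}$, and with variance $1/4$ in place of the beta-binomial term. The error is therefore at least $(\eta\delta_1/5)^2(1/4-Q'2^{-\nu-1})\gtrsim\zeta^2/\mu^2$. ∎
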